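\documentclass[a4paper,fleqn,11pt]{amsart}

\usepackage{mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\lq}{}
\newcommand{\QQ}{\mathscr Q}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\de}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Networks in heavy traffic]{A heavy-traffic invariance principle for generalized Jackson networks with heavy tails and long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove a heavy-traffic limit theorem for the steady-state queue lengths of an open generalized Jackson network that needs neither finite variances nor independence in time. Routing is Markovian, and the interarrival and service times form mutually independent stationary ergodic sequences. Each sequence is assumed to obey a functional limit theorem in the $J_1$ topology, with a common norming that is regularly varying with index $H<1$ and at least of order $\sqrt n$, and a one-dimensional tightness condition. The latter is automatic for i.i.d.\ sequences, and for $H>1/2$ under a variance bound. The main tool is a pathwise bound on the whole network by finitely many all-time suprema. In contrast with the Brownian case, stations that are not critically loaded may survive in the limit. We compute the limit law for i.i.d.\ sequences when there is one bottleneck, the service times have regularly varying tails with infinite variance and the interarrival times have lighter tails. The resulting family contains the Mittag--Leffler and Fr\'echet distributions.
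\end{abstract}

\maketitle

\section{Introduction}
For each $a>0$, consider an open network of $d$ single-server queues with Markovian routing, in which the most heavily loaded stations, the \emph{bottlenecks}, have spare capacity of order $a$. Let $Q^{(a)}_\infty$ be the vector of queue lengths in steady state. On what scale does $Q^{(a)}_\infty$ live as $a\downarrow0$, and what is its limit law?

For $d=1$ this is a question about the all-time supremum of a process with a small negative drift. Kingman \cite{King} answered it for light tails, and Boxma and Cohen \cite{BC} and Shneer and Wachtel \cite{ShW} for infinite variance. The heavy-traffic invariance principle of Szczotka and Woyczy\'nski \cite{SzW} reduces it, for dependent input as well, to a functional limit theorem and a tightness condition. Kosi\'nski, Boxma and Zwart \cite{KBZ} showed that such results pass from random walks to L\'evy processes. The purpose of this paper is to pass them from one queue to a network.

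Over finite time horizons networks are well understood. Reiman \cite{Rei} obtained the reflected Brownian limit, and Chen and Mandelbaum \cite{CM} showed that only the bottlenecks appear in it. Limits with jumps are treated by Whitt \cite[Chapter 14]{Whitt} and fractional Brownian limits by Konstantopoulos and Lin \cite{KL}. The steady state proved harder. Gamarnik and Zeevi \cite{GZ} established its convergence for i.i.d.\ data with exponential moments. Budhiraja and Lee \cite{BL} and Braverman, Dai and Miyazawa \cite{BDM} did so with second moments. These proofs rest on a Markov description and on finite variances. The closest steady-state limit theorems that we know outside this setting concern networks without feedback: see Szczotka and Kelly \cite{SK} and Majewski \cite{Maj} for dependent data, and Koops, Boxma and Mandjes \cite{KBM} and D\k{e}bicki, Kriukov and Mandjes \cite{DKM} for fluid networks with L\'evy input.

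Our main result, Theorem~\ref{thm:main}, allows an arbitrary open routing matrix and an arbitrary set of bottlenecks. The interarrival and service times are mutually independent stationary ergodic sequences, and the hypotheses concern one sequence at a time: a $J_1$ functional limit theorem with a common regularly varying norming, and tightness of an all-time supremum. The theorem covers i.i.d.\ sequences in the domain of attraction of a stable law of any index $\alpha\in(1,2]$, as well as long-range dependent sequences. It rests on Theorem~\ref{thm:bound}, which bounds all queue lengths, path by path and at any subcritical load, by finitely many all-time suprema.

The limit is not always the reflected process of the bottleneck subnetwork. One long service at a lightly loaded station can starve a bottleneck, and the capacity lost in this way is of heavy-traffic order. Already for two queues in series, this can replace Kingman's exponential law on the scale $1/a$ by a Fr\'echet law on the scale $a^{-1/(\alpha-1)}$.

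Section~\ref{PRE} describes the network and the reflection maps. Section~\ref{MR} states and proves the two theorems. Section~\ref{SI} verifies the hypotheses in special cases and computes the limit law for a class of networks with one bottleneck.

\section{Preliminaries and notation}
\label{PRE}
Vectors are columns, inequalities between them hold coordinatewise, $|\cdot|$ is the maximum norm and $e_j$ is the $j$th unit vector. The letter $C$ denotes constants that may change from line to line.

Let $P=(p_{jk})$ be a substochastic $d\times d$ matrix with spectral radius less than one, and put $R=\mathrm{Id}-P^\top$. Let $\beta\ge0$ be the vector of external arrival rates, and assume that all coordinates of $\lambda=R^{-1}\beta$ are positive. The network is driven by the following objects, which are all independent.
\begin{itemize}
\item For each station $j$, a stationary ergodic sequence $\{\xi_j(k):k\in\mathbb Z\}$ of positive variables with mean one. If the service rate is $\mu_j$, then the $k$th service at $j$ lasts $\xi_j(k)/\mu_j$.
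\item For each $j$ with $\beta_j>0$, a time-stationary arrival process. Under its Palm measure the interarrival times are $\xi^0_j(k)/\beta_j$, where $\xi_j^0$ is again stationary, ergodic and positive with mean one. If the intervals are numbered so that a given time falls in interval $0$, then $\xi^0_j$ has the \emph{size-biased} law $\xi_j^0(0)\,d\pp$.
\item For each $j$, an i.i.d.\ sequence of routing decisions. A departure from $j$ goes to $k$ with probability $p_{jk}$, and leaves with the remaining probability. The vector $\Phi_j(m)$ counts the destinations of the first $m$ departures, and $F_j(m)=\Phi_j(m)-\ee\Phi_j(m)$.
\end{itemize}
The network starts empty, services are not interrupted, and a server idles only when its queue is empty. If $E(t)$ and $D(t)$ count the external arrivals and the service completions in $(0,t]$, then the queue lengths are
\begin{equation}
\label{eq:Q}
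Q(t)=E(t)+\sum_j\Phi_j(D_j(t))-D(t).
\end{equation}

For a sequence $\xi$, define $S$ on $\mathbb Z$ by $S(0)=0$ and $S(k)-S(k-1)=\xi(k)-1$, and put
\[
\bar S^{(a)}=\sup_{k\ge0}\big(|S(-k)|-ak\big).
\]
This variable is finite by the ergodic theorem. We write $S_j$ for the sums of $\xi_j$.

\begin{lemma}
\label{lem:max}
For the partial sums of any stationary sequence, any $a>0$ and any integer $m\ge1$,
\[
\pp\big(\bar S^{(a)}>am\big)\le\frac{2}{am}\,\ee\max_{k\le m}|S(k)|.
\]
\end{lemma}
\begin{proof}
The variables $b_i=\max_{0\le k\le m}|S(-(i-1)m-k)-S(-(i-1)m)|$ form a stationary sequence, and $\ee b_1\le2\ee\max_{k\le m}|S(k)|$. If $(i-1)m<k\le im$ and $|S(-k)|>ak+am$, then $b_1+\dots+b_i>ami$. By the maximal ergodic theorem, this happens for some $i$ with probability at most $\ee b_1/(am)$.
\end{proof}

We shall reflect in the cone $\cK=\{w:w\ge P^\top w\}=R^{-1}\rr^d_+\subseteq\rr_+^d$. Put $v=R^{-1}(1,\dots,1)^\top$, $\|w\|=\max_j|w_j|/v_j$ and $\gamma=1-1/|v|$. Then $\|P^\top w\|\le\gamma\|w\|$.

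Let $w\in\cK$ and let $x$ be c\`adl\`ag on $[s,t]$. There is a least nondecreasing function $y$ with $y(s)=0$ such that $W=w+x-x(s)+y$ stays in $\cK$. It is characterized by the property that $y_j$ increases only when $(RW)_j=0$. Indeed, $RW$ is the Harrison--Reiman reflection in the orthant; see \cite{HR} and \cite[Section 14.2]{Whitt}. We write $\Psi_{s,t}(w,x)=W(t)$. Skorokhod's one-dimensional formula gives
\begin{equation}
\label{eq:fix}
W_j(u)=\max\Big\{w_j+x_j(u)-x_j(s),\ \sup_{s\le r\le u}\big[x_j(u)-x_j(r)+(P^\top W(r))_j\big]\Big\}.
\end{equation}
The right-hand side is monotone in $(w,W)$ and is a $\gamma$-contraction in $W$. Hence $\Psi$ is nondecreasing in $w$, the $\|\cdot\|$-distance between two solutions with the same input never increases, and
\begin{equation}
\label{eq:lip}
|\Psi_{s,t}(w,x)-\Psi_{s,t}(w',x')|\le C\Big(|w-w'|+\sup_{[s,t]}|x-x'|\Big),
\end{equation}
where $C$ depends only on $P$.

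For $y\in\rr^d$, let $\Pi(y)$ be the least element of $\cK$ that dominates $y$; it is the unique solution of $w=y\vee P^\top w$. The map $\Pi$ is monotone, convex and Lipschitz, and $\Pi(y)=\Pi(y^+)$. If $x$ is constant on $[s,t)$ or linear on $[s,t]$, then
\begin{equation}
\label{eq:lin}
\Psi_{s,t}(w,x)=\Pi\big(w+x(t)-x(s)\big).
\end{equation}
In the linear case, put $\ell(u)=w+x(u)-x(s)$. The function $\Pi(\ell(u))-\ell(u)$ is convex and nonnegative and vanishes at $s$. It is therefore nondecreasing, and so it is the least admissible $y$.

Now fix a nonempty set $\cB$ of stations and a vector $\theta>0$. Let $\theta^r$ equal $\theta$ on $\cB$ and $r$ elsewhere, and define
\[
\Psi^*_{s,t}(w,z)=\lim_{r\to\infty}\Psi_{s,t}\big(w,\,u\mapsto z(u)-\theta^ru\big).
\]
Call $z$ \emph{simple} if it consists of finitely many linear pieces and jumps. For simple $z$ the limit exists by \eqref{eq:lin}. It is obtained by applying, in order,
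\begin{equation}
\label{eq:steps}
w\mapsto\Pi(w+h)\qquad\text{or}\qquad w\mapsto\Pi\big(1_\cB\,(w+h-\theta l)\big),
\end{equation}
the first map for a jump $h$ and the second for a linear piece of length $l$ and increment $h$. Here $1_\cB$ sets the coordinates outside $\cB$ to zero.

Simple functions are uniformly dense among c\`adl\`ag functions. So $\Psi^*$ is defined for every $z$ and satisfies \eqref{eq:lip}. It is unchanged when continuous functions are added to the coordinates of $z$ outside $\cB$. After a linear piece the state is \emph{relaxed}, meaning that $(Rw)_j=0$ for $j\notin\cB$.

\begin{lemma}
\label{lem:ramp}
Let $w\in\cK$ be relaxed and let $A\supseteq\cB$. Suppose that $h'\le h$, that $h'_j=h_j$ for $j\in A$, and that $(Rh)_j\le0$ for $j\notin A$. Then $\Pi(w+h')=\Pi(w+h)$.
\end{lemma}
\begin{proof}
Put $f=w+h-\Pi(w+h')$. Then $f_j\le0$ on $A$ and $(Rf)_j\le0$ outside $A$. Thus $f^+\le P^\top f^+$, which forces $f^+=0$. So $\Pi(w+h')\ge\Pi(w+h)$, and the reverse inequality follows from monotonicity.
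\end{proof}

The next lemma uses the contraction that takes place once every station has emptied, an idea found in Kella and Whitt \cite{KW96} and Blanchet and Chen \cite{BCh}.

\begin{lemma}
\label{lem:forget}
There is a constant $C=C(P,\theta)$ such that, if $w\in\cK$, $T\ge C|w|$ and $\omega=1+\sup_{[-T,0]}|z|$, then
\[
\|\Psi^*_{-T,0}(w,z)-\Psi^*_{-T,0}(0,z)\|\le\gamma^{\lfloor T/(C\omega)\rfloor}\|w\|.
\]
\end{lemma}
\begin{proof}
Let $W\ge W'$ be the solutions started from $w$ and $0$ with input $x(u)=z(u)-\theta^ru$, where $r\ge1$. The constants below do not depend on $r$. If $z$ were zero, $W$ would vanish on $[-T/2,0]$ by \eqref{eq:lin}. So $|W|\le C_1\omega$ there, by \eqref{eq:lip}.

For a suitable $C_2$, each $x_j$ drops by more than $C_1\omega$ over any interval $[s,t]\subseteq[-T/2,0]$ of length $C_2\omega$. In \eqref{eq:fix}, written for this interval, the first term is then negative at $u=t$. So $W_j(t)$ equals the second term, while $W'_j(t)$ is at least the corresponding term for $W'$. This gives $\|W(t)-W'(t)\|\le\gamma\|W(s)-W'(s)\|$. Iterate and let $r\to\infty$.
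\end{proof}

\section{Main theorem}
\label{MR}
Let $Q^{(a)}$ be the queue-length process with service rates $\mu^{(a)}=\mu+a\theta$, where $\mu\ge\lambda$ and $\theta>0$. The set of bottlenecks $\cB=\{j:\mu_j=\lambda_j\}$ is assumed nonempty. Put $\rho_j=\lambda_j/\mu_j$.

Let $c(\cdot)$ be regularly varying with index $H\in[1/2,1)$, and suppose that $\sqrt n/c(n)\to\eta\in[0,\infty)$. Choose integers $n(a)\to\infty$ with $an(a)\sim c(n(a))$, and put
\[
\Delta(a)=\frac1{an(a)}.
\]
Then $\Delta$ is regularly varying at zero with index $H/(1-H)$, and $\Delta(a)=O(a)$. We impose two conditions on each of the sequences $\xi_j$ and $\xi_j^0$, under its stationary law:
\begin{enumerate}
\item[(I)] $\{S(\lfloor nt\rfloor)/c(n):t\ge0\}\dto L$ in $D[0,\infty)$ with the $J_1$ topology, where $L$ may be zero;
\item[(II)] $\Delta(a)\bar S^{(a)}$ is tight as $a\downarrow0$.
\end{enumerate}
By stationarity, the convergence in (I) extends to the whole line. The limit has stationary increments and no fixed discontinuities, and $L(T\cdot)\de T^HL$. Its jumps are positive because $\xi>0$.

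Take independent versions $L_j$, $L^0_j$ of these limits, with $L_j^0=0$ if $\beta_j=0$. Let $B$ be an independent two-sided Brownian motion with covariance matrix $\sum_j\lambda_j\operatorname{Cov}\Phi_j(1)$. Define
\[
Z(t)=R^{-1}\Big(\eta B(t)-\sum_jL_j^0(\beta_jt)\,e_j\Big)+\sum_j\rho_jL_j(\lambda_jt)\,e_j,
\qquad
\QQ=R\lim_{T\to\infty}\Psi^*_{-T,0}(0,Z).
\]
The expression under the limit is nondecreasing in $T$.

\begin{theorem}
\label{thm:main}
Assume \textup{(I)} and \textup{(II)}. Then $\QQ$ is finite almost surely and, whenever $t_a/n(a)\to\infty$,
\[
\Delta(a)Q^{(a)}(t_a)\dto\QQ,\quad\text{as}\quad a\downarrow0.
\]
Moreover, $\{Q^{(a)}(t):t\ge0\}$ is tight for each $a$. If $Q^{(a)}_\infty$ is any of its limit points in law as $t\to\infty$, then $\Delta(a)Q^{(a)}_\infty\dto\QQ$.
\end{theorem}

\begin{remark}
\label{rem:limit}
The limit takes a familiar form in several cases.
\begin{itemize}
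\item For $d=1$ and $P=0$ we have $\QQ=\sup_{t\ge0}(Z(0)-Z(-t)-\theta t)$. Condition (II) is a two-sided form of the tightness condition in \cite{SzW,KBZ}.
\item If every station is a bottleneck, then $\QQ$ is the stationary Harrison--Reiman reflection of $R(Z(t)-\theta t)$.
\item We always have $\QQ_j=0$ for $j\notin\cB$, since $Z$ is almost surely continuous at $0$. If $Z$ is continuous, only the second map in \eqref{eq:steps} is needed. On $\cB$ it is the map $\Pi$ of the routing chain watched on $\cB$, so the limit is that of the bottleneck subnetwork, as in \cite{CM}.
\end{itemize}
\end{remark}

The difficulty with dependent data is that server $j$ reads its sequence at the index $D_j(t)$, which depends on that same sequence. We use instead an index that does not. Following Baccelli and Foss \cite{BF}, let the external customers walk through the network one at a time, in order of arrival, each using the first routing decisions not yet used. Given the arrivals, their routes are independent Markov paths. Let $\Lambda_j(t)$ be the number of visits to $j$ made by the customers who have arrived by time $t$. Then $\Lambda$ does not depend on the service times, and
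\begin{equation}
\label{eq:Lambda}
\Lambda(t)=E(t)+\sum_j\Phi_j(\Lambda_j(t)).
\end{equation}
Induction over the departure epochs in $[0,t]$ shows that $D(t)\le\Lambda(t)$. With $N=\Lambda-D\ge0$, equations \eqref{eq:Q} and \eqref{eq:Lambda} give
\begin{equation}
\label{eq:N}
Q(t)=N(t)-\sum_j\big[\Phi_j(\Lambda_j(t))-\Phi_j(D_j(t))\big]\le N(t).
\end{equation}

For $\eps>0$, let $M_t(\eps)$ be the maximum of $1$ and the following variables, over all $j$:
\begin{enumerate}
\item[(a)] $\bar S^{(\eps)}$ for the sequence $\xi_j^0$, numbered so that $t$ falls in interval $0$;
\item[(b)] $\bar S^{(\eps)}$ for the sequence $\xi_j(\Lambda_j(t)+1+\cdot\,)$;
\item[(c)] $\max_{0\le k\le\Lambda_j(t)}\big(|F_j(\Lambda_j(t))-F_j(\Lambda_j(t)-k)|-\eps k\big)$.
\end{enumerate}

\begin{theorem}
\label{thm:bound}
There are constants $\kappa,C>0$, depending only on $P$ and $\beta$, with the following property. If $a\in(0,1]$ and the service rates satisfy $\mu_j\ge\lambda_j+a$ for all $j$, then
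\[
|Q(s)|\le|N(s)|\le C\big(M_t(\kappa a)+a(t-s)\big),\qquad0\le s\le t.
\]
The variables \textup{(a)} and \textup{(b)} are distributed as $\bar S^{(\eps)}$ under the size-biased and the stationary law, respectively. The variables \textup{(c)}, multiplied by $\eps$, are tight over $t\ge0$ and $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
Put $\eps=\kappa a$ and $M=M_t(\eps)$, where $\kappa\le1/2$ is chosen below. Suppose that $m$ external customers arrive at $j$ in $(s,t]$. With the numbering in (a),
\[
\sum_{k=-m+1}^{-1}\xi^0_j(k)\le\beta_j(t-s)\le\sum_{k=-m}^0\xi_j^0(k).
\]
Hence $|m-\beta_j(t-s)|\le CM+\eps m$, and so
\begin{equation}
\label{eq:Eest}
|E(t)-E(s)-\beta(t-s)|\le C\big(M+\eps(t-s)\big).
\end{equation}
By \eqref{eq:Lambda} and (c), the vector $R(\Lambda(t)-\Lambda(s))$ differs from $E(t)-E(s)$ by at most $C(M+\eps|\Lambda(t)-\Lambda(s)|)$. For small $\kappa$ it follows that
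\begin{equation}
\label{eq:Lest}
|\Lambda(t)-\Lambda(s)-\lambda(t-s)|\le C\big(M+\eps(t-s)\big).
\end{equation}

Fix $s\le t$ and a station $j$. Choose $r\le s$ such that $Q_j(r)=0$ and server $j$ idles for at most $1/\mu_j$ time units in $[r,s]$. Put
\[
\mathcal E=M+\eps(t-r)+\eps|N(r)|.
\]
For every station $k$ we have $\Lambda_k(t)-D_k(r)\le C(M+t-r)+N_k(r)$, by \eqref{eq:Lest}. So (b) and (c) bound by $C\mathcal E$ the oscillation of $S_k$ between the indices $D_k(r)$ and $\Lambda_k(t)+1$, and that of $F_k$ between $D_k(r)$ and $\Lambda_k(t)$. Since $Q_j(r)=0$, formula \eqref{eq:N} gives
\[
N_j(r)\le(P^\top N(r))_j+C\mathcal E.
\]
Next, $\mu_j(s-r)-1\le\sum_{k=D_j(r)+1}^{D_j(s)+1}\xi_j(k)$, so that $D_j(s)-D_j(r)\ge\mu_j(s-r)-C\mathcal E$. Together with \eqref{eq:Lest}, these estimates yield
\begin{equation}
\label{eq:key}
N_j(s)\le(P^\top N(r))_j-a(s-r)+C\mathcal E.
\end{equation}

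Let $a'=a/|v|$ and $G=\sup_{s\le t}(\|N(s)\|-a'(t-s))$, which is finite and nonnegative. Divide \eqref{eq:key} by $v_j$ and use $\|N(r)\|\le G+a'(t-r)$:
\[
N_j(s)/v_j\le(\gamma+C\eps)\big(G+a'(t-r)\big)-a'(s-r)+C\eps(t-r)+CM.
\]
Put $\gamma'=(1+\gamma)/2$, and choose $\kappa$ so small that $\gamma+C\eps\le\gamma'$ and $C\eps\le(1-\gamma')a'$. The right-hand side is then at most $\gamma'G+a'(t-s)+CM$. Thus $G\le\gamma'G+CM$, which proves the bound.

The claim about (a) follows from time stationarity, and the claim about (b) from the independence of $\Lambda$ and the service times.

For (c), split the first $\Lambda_j(t)$ routing decisions at $j$ into blocks, one for each walking customer who visits $j$. Given the arrivals and the set of these customers, the blocks are i.i.d., by the strong Markov property at the first visit to $j$. A block has a geometric length $l\ge1$. The increment $\zeta$ of $F_j$ over it satisfies $|\zeta|\le l$, and $\ee\zeta=0$ by Wald's identity. Reading the blocks backwards, we see that (c) is stochastically at most
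\[
\sup_{i\ge0}\big(|\zeta_1+\dots+\zeta_i|+l_{i+1}-\eps i\big).
\]
Write $l_{i+1}-\ee l$ as the difference of two consecutive centred sums. This bounds the supremum by a constant plus finitely many variables $\bar S^{(\eps/3)}$ of centred i.i.d.\ sequences with finite variance. For these, Lemma~\ref{lem:max} with $m=\lceil A/\eps^2\rceil$ and Doob's inequality give $\pp(\eps\bar S^{(\eps/3)}>A+1)\le C/\sqrt A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $n=n(a)$ and $\Delta=\Delta(a)$, and drop the superscript on $Q^{(a)}$.

\emph{Step 1: tightness.} For fixed $a$, Theorem~\ref{thm:bound} shows that $Q(t)$ is tight in $t$. By (II) and the regular variation of $\Delta$, the variables $\Delta\bar S^{(\kappa'a)}$ are tight as $a\downarrow0$, for every fixed $\kappa'>0$. The same holds under the size-biased law, by absolute continuity. Since $\Delta=O(a)$, it follows that $\Delta M_t(\kappa'a)$ is tight as $a\downarrow0$, uniformly in $t$. By Theorem~\ref{thm:bound}, so are $\Delta N(t)$ and $\Delta Q(t)$.

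Fix $T>0$ and put $s_a=t_a-Tn$. Theorem~\ref{thm:bound}, \eqref{eq:Eest} and \eqref{eq:Lest}, applied with $t=t_a$, give
\begin{equation}
\label{eq:clock}
E(s_a+nu)-E(s_a)=\beta nu+o_\pp(n),\qquad D(s_a+nu)-\Lambda(s_a)=\lambda nu+o_\pp(n),
\end{equation}
uniformly in $u\in[0,T]$. Indeed, the errors are $O_\pp(1/\Delta)$, and $1/\Delta=an$.

\emph{Step 2: the data seen from $s_a$.} Renumber the interarrival times so that $s_a$ falls in interval $0$. Shift the service times and routing decisions of station $j$ by $\Lambda_j(s_a)$. Given the arrivals and the routes of the customers who have arrived by $s_a$, the shifted service sequences and the unused routing decisions are independent and have their original laws.

The interarrival sequences are size-biased, but (I) still holds for them, by an argument of Eagleson \cite{Eag}. Let $\hat S$ be the rescaled two-sided path and let $f$ be bounded and continuous. A shift by a fixed number of indices changes $f(\hat S)$ by $o_\pp(1)$. So, for each $m$,
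\[
\ee\big[\xi(0)f(\hat S)\big]=\ee\Big[\frac1m\sum_{k=1}^m\xi(k)\,f(\hat S)\Big]+o(1),
\]
and the mean ergodic theorem gives the limit $\ee f(L)$. Hence all the rescaled partial sums converge jointly to the independent processes $L_j$ and $L_j^0$.

Jointly with them,
\[
\hat F(u):=\Delta\sum_j\big[F_j(D_j(s_a+nu))-F_j(D_j(s_a))\big]\dto\eta B(u)
\]
in the uniform topology on $[0,T]$. For the indices above $\Lambda_j(s_a)$ this is Donsker's theorem combined with \eqref{eq:clock}. The indices below $\Lambda_j(s_a)$ contribute at most $C\Delta(M_{s_a}(\eps)+\eps|N(s_a)|)$, for every fixed $\eps>0$, and this is $o_\pp(1)+\eps\,O_\pp(1)$.

\emph{Step 3: the window $[s_a,t_a]$.} Let $U_j(s)$ be $\mu^{(a)}_j$ times the busy time of server $j$ up to $s$, minus $D_j(s)$. Let $Y_j(s)$ be $\mu_j^{(a)}$ times its idle time, and put $U^0(s)=\beta s-E(s)$. Then \eqref{eq:Q} reads
\[
R^{-1}Q(s)=R^{-1}\Big(\sum_jF_j(D_j(s))-U^0(s)\Big)+U(s)-(\mu^{(a)}-\lambda)s+Y(s),
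\]
and $Y_j$ increases only when $Q_j=0$. Put $\hat W(u)=\Delta R^{-1}Q(s_a+nu)$ and $\hat U(u)=\Delta[U(s_a+nu)-U(s_a)]$, and define $\hat U^0$ likewise. We obtain $\hat W(T)=\Psi_{0,T}(\hat W(0),\hat x)$, where
\[
\hat x(u)=R^{-1}\big(\hat F(u)-\hat U^0(u)\big)+\hat U(u)-\Big(\theta+\frac{\mu-\lambda}a\Big)u.
\]
Observe that $U_j(s)$ equals $S_j(D_j(s))$ plus $\mu_j^{(a)}$ times the elapsed time of the current service. Up to an additive constant, $U_j^0$ has the same form.

Pass to a subsequence and use Skorokhod's representation, attaching the remaining variables of each network by their conditional law. We may then assume that \eqref{eq:clock} and the convergences of Step 2 hold almost surely, and that $\hat W(0)\to w$. The limit $w$ may depend on $Z$. We claim that
\begin{equation}
\label{eq:window}
\hat W(T)\to\Psi^*_{0,T}(w,Z).
\end{equation}

The processes $L_j(\lambda_j\cdot)$ and $L_j^0(\beta_j\cdot)$ are independent and have no fixed discontinuities. So they have no common jumps, and none at $0$ or $T$. Fix $\eps>0$ different from all their jump sizes, and call a jump in $[0,T]$ \emph{big} if it exceeds $\eps$.

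By $J_1$ convergence, a big jump of size $y$ comes from a single term $\xi(k)$ with $\Delta\xi(k)\to y$. By \eqref{eq:clock}, the corresponding service or interarrival interval shrinks to the time of the jump on the scale $u$. Its length on this scale is $a(y+o(1))/\mu_j$ or $a(y+o(1))/\beta_j$, respectively. During it, $\hat U_j$ or $\hat U_j^0$ grows linearly by $y+o(1)$. We call this a \emph{ramp}.

Once these terms are removed, each remaining term is eventually at most $2\eps/\Delta$, and each rescaled sum is eventually within $3\eps$ of a fixed continuous piecewise linear function. Consequently there is a continuous piecewise linear function $f$, not depending on $a$ and with no corner at a big jump, such that the following hold on $[0,T]$.
\begin{itemize}
\item For small $a$, the function $\hat x$ is within $C\eps$ of the function $\bar x$ that is the sum of $f$, the contributions of the ramps and the drift $-(\theta+(\mu-\lambda)/a)u$.
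\item The function $Z$ is within $C\eps$ of the simple function $\bar z$ that is the sum of the contributions of the big jumps and a continuous piecewise linear function equal to $f$ on $\cB$.
\end{itemize}
Here $C$ depends only on $P$.

By \eqref{eq:lin}, $\Psi_{0,T}(\hat W(0),\bar x)$ is obtained by a fixed number of applications of $\Pi$. On a linear piece between ramps, the increments of $\bar x$ outside $\cB$ tend to $-\infty$. So the corresponding map converges to the second map in \eqref{eq:steps}, and the limiting state at the start of each ramp is relaxed. Over a ramp, the increment of $\bar x$ converges to a vector $h'$, while $\bar z$ has a jump $h$. These vectors are
\begin{align*}
h'&=ye_j-\frac y{\mu_j}(\mu-\lambda),&h&=\rho_jye_j,&&\text{for a service at }j,\\
h'&=-yR^{-1}e_j-\frac y{\beta_j}(\mu-\lambda),&h&=-yR^{-1}e_j,&&\text{for an interarrival time at }j.
\end{align*}
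Lemma~\ref{lem:ramp} applies, with $A=\cB\cup\{j\}$ in the first case and $A=\cB$ in the second. Therefore $\Psi_{0,T}(\hat W(0),\bar x)\to\Psi^*_{0,T}(w,\bar z)$. Applying \eqref{eq:lip} and letting $\eps\to0$ proves \eqref{eq:window}.

\emph{Step 4: conclusion.} Let $W_\infty$ be a limit in law of $\Delta R^{-1}Q(t_a)$ along a subsequence. By \eqref{eq:window} and the stationarity of the increments of $Z$, for every $T$ we have
\[
W_\infty\de\Psi^*_{-T,0}(w_T,Z)
\]
for some random $w_T\in\cK$. The family $\{w_T\}$ is tight by Step 1. By self-similarity, $\sup_{[-T,0]}|Z|=o_\pp(T)$. Lemma~\ref{lem:forget} now shows that $\Psi^*_{-T,0}(0,Z)\dto W_\infty$ as $T\to\infty$. So $\QQ$ is finite and $RW_\infty\de\QQ$, which proves the first statement.

For the last statement, choose $t_a\ge n/a$ such that the laws of $\Delta Q(t_a)$ and $\Delta Q_\infty^{(a)}$ are within Prokhorov distance $a$.
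\end{proof}

\begin{remark}
The proof uses the $J_1$ topology to attribute each big jump to one term. It uses the independence of different sequences to exclude common jumps and to identify their joint law at a late time. We make no claim when either assumption fails.
\end{remark}

\section{Special instances}
\label{SI}
Condition (II) follows from the finite-horizon estimate
\begin{equation}
\label{eq:L1}
\ee\max_{k\le n}|S(k)|=O(c(n)).
\end{equation}
Indeed, Lemma~\ref{lem:max} with $m=\lceil An(a)\rceil$ then gives
\[
\limsup_{a\downarrow0}\pp\big(\Delta(a)\bar S^{(a)}>A+1\big)\le CA^{H-1}.
\]
The next two propositions apply to one sequence at a time, so they may be combined in one network.

\subsection{Asymptotically stable sequences}
\begin{proposition}
\label{prop:iid}
For an i.i.d.\ sequence, \textup{(I)} implies \textup{(II)}. In particular, the conclusion of Theorem~\ref{thm:main} holds if all sequences are i.i.d.\ and each $S(n)/c(n)$ converges in law, to a stable variable or to zero.
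\end{proposition}
\begin{proof}
By (I), the variables $\max_{k\le n}|S(k)|/c(n)$ are tight. Hence there is an $A$ such that $\pp(\xi(1)>Ac(n))\le1/n$ for all large $n$. Summing over dyadic ranges and using $H<1$, we get
\[
\ee\max_{k\le n}\xi(k)\le Ac(n)+n\sum_{i\ge0}\frac{Ac(2^{i+1}n)}{2^in}=O(c(n)).
\]
The Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.8]{LT} bounds $\ee\max_{k\le n}|S(k)|$ by a constant times the sum of $\ee\max_{k\le n}|\xi(k)-1|$ and a fixed quantile of $\max_{k\le n}|S(k)|$. This gives \eqref{eq:L1}. In the second statement, (I) is Skorokhod's theorem \cite{Sko}.
\end{proof}
\begin{remark}
With finite variances, $c(n)=\sqrt n$ and $\Delta(a)\sim a$. We then recover, for fixed distributions of the data, the convergence in law proved in \cite{GZ,BL}. With $H=1/\alpha>1/2$ and all stations critical, the limit is the stationary reflection of an $\alpha$-stable L\'evy process with drift.
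\end{remark}

\subsection{Long-range dependent sequences}
\begin{proposition}
If $H>1/2$ and $\ee S(n)^2=O(c(n)^2)$, then \textup{(II)} holds.
\end{proposition}
\begin{proof}
Each $S(k)$ with $k\le2^r$ is a sum of increments over dyadic blocks, at most one of each length. Bound the largest increment of each length by the square root of the sum of their squares. By Potter's bounds,
\[
\ee\max_{k\le2^r}|S(k)|\le C\sum_{i=0}^r2^{(r-i)/2}c(2^i)=O(c(2^r)).\qedhere
\]
\end{proof}
\begin{remark}
Let $\xi(k)=f(G_k)$, where $G$ is a stationary standard Gaussian sequence whose covariances are asymptotic to a positive multiple of $k^{2H-2}$, with $H\in(1/2,1)$. Suppose that $f>0$, $\ee f(G_0)=1$, $\ee f(G_0)^2<\infty$ and $\ee G_0f(G_0)\ne0$. By Taqqu \cite{Taq}, condition (I) and the variance bound hold with $c(n)=n^H$, and $L$ is a fractional Brownian motion. If every sequence is of this kind or is i.i.d.\ with finite variance, then $a^{H/(1-H)}Q^{(a)}_\infty$ converges to the stationary reflected fractional Brownian motion of the bottleneck subnetwork.
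\end{remark}

\subsection{A single bottleneck}
Let $\cB=\{1\}$ and $\theta_1=1$. Let $\alpha\in(1,2)$, $\delta=\alpha-1$ and $H=1/\alpha$. Suppose that all sequences are i.i.d.\ and that, for $x>0$,
\begin{equation}
\label{eq:tails}
n\pp(\xi_j(1)>c(n)x)\to\tau_jx^{-\alpha},\qquad n\pp(\xi^0_j(1)>c(n)x)\to0,
\end{equation}
where $\tau_j\ge0$. Let $(g_{jk})=(\mathrm{Id}-P)^{-1}$ and put
\[
m_j=\lambda_j\tau_j\Big(\frac{\rho_jg_{j1}}{g_{jj}}\Big)^\alpha,\qquad
r_j=\frac{g_{1j}g_{j1}}{g_{11}g_{jj}},\qquad
m=\sum_{j\ge2}m_j,\qquad
\sigma=\frac{m_1\Gamma(1-\delta)}\delta.
\]
We have $r_1=1$. For $j\ge2$, the number $r_j$ is the probability of going from $1$ to $j$ and back, so $r_j<1$. For $\operatorname{Re}u<\delta$ define
\[
h(u)=m_1\int_1^\infty\frac{x^u-1}{(x-1)^\alpha}\,dx+\sum_{j\ge2}m_j\int_1^\infty\frac{x^u}{(x-r_j)^\alpha}\,dx.
\]
The first term equals $\sigma u\Gamma(\delta-u)/\Gamma(1-u)$. If $m_1>0$ and $m>0$, then $h$ increases strictly from $-\infty$ to $h(0)>0$ on $(-\infty,0]$. In that case we denote its root by $-\chi$ and put
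\[
\phi(z)=-h(-\chi-z)=\sum_{j\ge1}m_j\int_1^\infty(1-x^{-z})\frac{x^{-\chi}}{(x-r_j)^\alpha}\,dx.
\]

\begin{proposition}
\label{prop:explicit}
Under these assumptions, $g_{11}\Delta(a)Q^{(a)}_\infty\dto Ve_1$, where the law of $V$ is as follows.
\begin{enumerate}
\item[(i)] If $m=0$, then $\ee e^{-pV}=1/(1+\sigma p^\delta)$, which is a Mittag--Leffler law when $\sigma>0$.
\item[(ii)] If $m>0$ and $m_1>0$, then $V$ has a density proportional to
\[
x^{\chi+\delta-1}\sum_{k=0}^\infty\frac{(-x^\delta)^k}{\phi(\delta)\phi(2\delta)\cdots\phi(k\delta)},\qquad x>0.
\]
\item[(iii)] If $m>0$ and $m_1=0$, then the law of $V$ is determined by the moments
\[
\ee V^{-k\delta}=\prod_{i=0}^{k-1}\frac1{h(-i\delta)},\qquad k\ge1.
\]
If in addition $r_j=0$ whenever $m_j>0$, then $\pp(V\le x)=\exp(-mx^{-\delta}/\delta)$, a Fr\'echet law.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:tails}, Proposition~\ref{prop:iid} applies, with $\eta=0$ and $L_j^0=0$. The coordinates $Z_j$ are independent centred stable processes with no negative jumps. The L\'evy measure of $Z_j$ has tail $\lambda_j\tau_j\rho_j^\alpha x^{-\alpha}$, and $\ee e^{-pZ_1(1)}=e^{\sigma p^\alpha}$. The relaxed states are the multiples of $R^{-1}e_1=(g_{1k})_k$. So $g_{11}\QQ=Ve_1$, where $V=(R^{-1}\QQ)_1$.

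\emph{The effect of a jump.} Let $w$ be relaxed, $y>0$ and $w'=\Pi(w+ye_j)$. We claim that
\begin{equation}
\label{eq:jump}
w_1'=\max\{w_1,\ r_jw_1+yg_{j1}/g_{jj}\}.
\end{equation}
The second entry of the maximum equals $(w_j+y)g_{j1}/g_{jj}$. Since $g_{i1}\ge g_{ij}g_{j1}/g_{jj}$ for all $i$, every $w'\in\cK$ satisfies $w_1'\ge w_j'g_{j1}/g_{jj}$. This proves the inequality $\ge$. By Lemma~\ref{lem:ramp} with $A=\{1,j\}$, the vector $Rw'$ vanishes outside $A$. If $j\ne1$ and $(Rw')_1>0$, then $w'_1=w_1$. Otherwise $w'$ is a multiple of $(g_{jk})_k$ with $w_j'=w_j+y$. This proves \eqref{eq:jump}.

\emph{A functional equation.} Replace each $Z_j$, $j\ge2$, by the sum of its jumps larger than $\eps$. The part removed is within $C\eps$ of a continuous function on every compact interval. So $V$ is replaced by a variable $V_\eps$ with $|V_\eps-V|\le C\eps$. By \eqref{eq:steps}, $V_\eps$ is the value at time $0$ of a stationary process. This process evolves as $Z_1(t)-t$ reflected at zero, and moves according to \eqref{eq:jump} at the jumps of the other coordinates.

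Apply It\^o's formula to $x\mapsto e^{-px}$ and take expectations, as in Kella and Whitt \cite{KW92}. This gives
\[
(1+\sigma p^\delta)\,\ee e^{-pV_\eps}=\ell_\eps+\int_0^\infty e^{-px}u_\eps(x)\,dx,
\]
where $\ell_\eps$ is the mean rate of reflection at zero and $u_\eps(x)$ is the rate at which the moves \eqref{eq:jump} with $j\ge2$ cross level $x$. Letting $p\to0$ shows that the right-hand side is the transform of a probability law. For $x\ge C\eps$,
\[
u_\eps(x)=\sum_{j\ge2}m_j\,\ee\big[(x-r_jV_\eps)^{-\alpha};V_\eps<x\big]\le Cx^{-\alpha}.
\]
Letting $\eps\to0$, we obtain
\begin{equation}
\label{eq:LST}
(1+\sigma p^\delta)\,\ee e^{-pV}=\ee e^{-pV'},
\end{equation}
where $V'\ge0$ has density $\sum_{j\ge2}m_j\ee[(x-r_jV)^{-\alpha};V<x]$ on $(0,\infty)$, and possibly an atom at zero. If $m=0$, then $V'=0$, which proves (i).

From now on let $m>0$. The density of $V'$ is integrable, so $\ee V^{-\delta}<\infty$. Rewrite \eqref{eq:LST} as
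\[
1-\ee e^{-pV}=\sigma p^\delta\ee e^{-pV}+\big(1-\ee e^{-pV'}\big).
\]
Multiply by $p^{-u-1}$, where $0<u<\delta$, and integrate over $p>0$. All terms are nonnegative. We find that $\cM(u)=\ee V^u$ is finite and that
\begin{equation}
\label{eq:rec}
\cM(u)=h(u)\,\cM(u-\delta).
\end{equation}
By Landau's theorem, a finite left endpoint of the interval on which $\cM$ is finite is a singularity of $\cM$. But \eqref{eq:rec} continues $\cM$ analytically past every $u_0\le-\delta$ with $h(u_0+\delta)>0$.

In case (iii) we have $h(-y)\ge m/(y+\delta)$ for $y\ge0$. So all negative moments are finite and are given by \eqref{eq:rec}. The $k$th moment of $V^{-\delta}$ is at most $k!(\delta/m)^k$, so the moments determine the law. If the relevant $r_j$ vanish, this bound is an equality, and $V^{-\delta}$ is exponential with mean $\delta/m$. This proves (iii).

\emph{Case (ii).} Equations such as \eqref{eq:rec} are familiar from exponential functionals \cite{MZ}, and we use the uniqueness argument of Kuznetsov and Pardo \cite{KP}. Now $\cM$ is finite on $(-\chi-\delta,\delta)$. Hence $K(s)=\cM(-\chi-\delta s)$ is analytic for $|\operatorname{Re}s|<1$ and bounded on closed substrips, and
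\[
K(s)=-\phi(\delta s)K(s+1),\qquad-1<\operatorname{Re}s<0.
\]
The function $\phi(\delta\,\cdot)$ is the Laplace exponent of a subordinator $X$. Put $I=\int_0^\infty e^{-X_t}dt$. By Bertoin and Yor \cite{BY}, $\ee I^s=s\,\ee I^{s-1}/\phi(\delta s)$ for $s>0$, and there is an independent positive variable $J$ such that $IJ$ is standard exponential. So
\[
\Omega(s):=\ee J^{s-1}=\Gamma(s)/\ee I^{s-1}
\]
is analytic for $\operatorname{Re}s>0$, is bounded on closed vertical strips there, and satisfies $\Omega(s+1)=\phi(\delta s)\Omega(s)$. Consider
\[
\Theta(s)=\frac{K(s)\sin(\pi s)\,\Omega(s+1)}{\phi(\delta s)},\qquad|\operatorname{Re}s|<1.
\]
The two recurrences show that $\Theta(s)=K(s)\sin(\pi s)\Omega(s)$ for $0<\operatorname{Re}s<1$, and that $\Theta(s-1)=\Theta(s)$ there. On the imaginary axis $\phi$ has only a simple zero at the origin, which the sine cancels. So $\Theta$ extends to an entire function of period one.

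By Stirling's formula, $|\phi(\delta s)|\to\infty$ as $|\operatorname{Im}s|\to\infty$, uniformly for $|\operatorname{Re}s|\le1/2$. Thus $\Theta(s)=O(e^{\pi|\operatorname{Im}s|})$, and expanding in powers of $e^{2\pi is}$ shows that $\Theta$ is constant. Consequently, for $0<\operatorname{Re}s<1$, the function $K(s)$ is a constant multiple of
\[
\Gamma(1-s)\,\ee I^{s-1}=\delta\int_0^\infty x^{-\chi-\delta s}\,x^{\chi+\delta-1}\,\ee e^{-x^\delta I}\,dx.
\]
By uniqueness of Mellin transforms, $V$ has a density proportional to $x^{\chi+\delta-1}\ee e^{-x^\delta I}$. Expanding the exponential and using $\ee I^k=k!/(\phi(\delta)\cdots\phi(k\delta))$ gives (ii).
\end{proof}

\begin{remark}
For $d=1$, case (i) is the Mittag--Leffler limit of \cite{BC,KBZ}. The proposition shows that this law persists in a network only if no heavy-tailed station other than the bottleneck can send customers to it.

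As an example, let Poisson arrivals of rate $\lambda$ pass first through station $2$, with load $\rho<1$ and $\pp(\xi_2(1)>x)\sim x^{-\alpha}$. Let them then pass through station $1$, with exponential services of rate $\lambda+a$. Deleting station $2$ would leave an $M/M/1$ queue of order $1/a$. Instead, by (iii),
\[
\pp\big(a^{1/(\alpha-1)}Q^{(a)}_{\infty,1}\le x\big)\to\exp\Big(-\frac{\lambda\rho^\alpha}{\alpha-1}\,x^{1-\alpha}\Big),\quad\text{as}\quad a\downarrow0.
\]
The effect of one long service on a whole network was analysed by Baccelli, Foss and Lelarge \cite{BFL}, for tail asymptotics at a fixed load. In heavy traffic the same mechanism shapes the entire limit law.
\end{remark}

\end{document}
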